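# Power-Law Rigidity of Residual Jacobian Chains: A Linear Lower Bound and a Finite Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. bound the drift of power-law exponents along a residual Jacobian chain by assuming a budget at every interface. This paper studies when a budget on the transport itself can replace that assumption. The answer depends on the *range* of the chain: the length up to which all products of consecutive layers have exact power-law singular values.

The main result is a lower bound. In every width $d\ge16$ there is an infinite chain of range $\lfloor d/8\rfloor$ whose exponent jumps by at least a fixed amount at every layer. Its non-backtracking slack is zero, and all its transports have condition number as close to one as desired.

Conversely, for every $d\ge3$ some finite range forces exact alignment of adjacent singular frames. The end-to-end Jacobian norm then bounds the total variation of the exponents. This follows from a collinearity theorem for positive definite matrices, proved with Ax's theorem and o-minimality.

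Finally, exactness is necessary. Any positive relative error in the power laws permits polynomial growth of the total variation in depth, with a growth exponent that tends to zero with the error.

## 1 Introduction

The Jacobian of a residual network [10] is an ordered product of layer factors $W_0,\dots,W_{L-1}$. The transport from depth $m$ to depth $n$ is the *window*
$$J_{n:m}=W_{n-1}\cdots W_m .$$
Motivated by heavy-tailed spectra in trained networks [15], Liu et al. [13] model each factor by a power law $\sigma_i(W_k)=C_ki^{-\alpha_k}$ with $\|W_k\|_F^2=d$. They ask how much the exponent can vary under a transport budget. For exact power laws, their rigidity theorem gives
$$\mathrm{TV}(\alpha):=\sum_{k=0}^{L-2}|\alpha_{k+1}-\alpha_k|\le\frac{2}{m_d(I)}\sum_{k=0}^{L-2}b_k, \tag{1.1}$$
where $b_k$ is a margin attached to the $k$-th interface. The bound becomes independent of depth under the assumption $b_k\le 2(\log M)/L$. Their companion paper [14] notes that this interface budget does not follow from submultiplicativity and must be measured or supplied separately.

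To replace it by a bound on the transport, one needs a hypothesis that keeps layers from cancelling. The model itself suggests one. The division of a network into layers is a convention, so the power law can also be imposed on groups of consecutive layers. We say that a chain has *range* $\ell$ if it holds for every window of length at most $\ell$. We prove
$$
\begin{aligned}
\text{range }\lfloor d/8\rfloor+\text{zero slack}+\text{transport budget}\ &\not\Longrightarrow\ \text{bounded }\mathrm{TV}(\alpha),\\
\text{range }N_d+\text{depth at least }N_d\ &\Longrightarrow\ \textstyle\sum_k b_k\le\log\|J_{L:0}\|_2 ,
\end{aligned}
$$
where $N_d$ is finite and depends only on the width. These are Theorems 3.3 and 4.6. Thus (1.1) can be improved to an end-to-end estimate, but the range needed grows at least linearly in the width. Theorem 5.1 treats approximate power laws. We obtain no explicit value for $N_d$.

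To our knowledge, chains with power-law windows have not been studied before. The nearest alignment results use other mechanisms. Haas et al. [9] derive approximate alignment from strong separation of singular values, whereas our layers may be arbitrarily close to the identity. Kapovich, Leeb and Porti [11] constrain paths in symmetric spaces whose chords have regular directions, assuming that the path is a quasigeodesic. We make no such assumption.

Several ideas are borrowed. Theorem 4.4 has the form of the Erdős–Anning theorem on integer distances [1, 8], with a condition on the direction of the vector-valued distance in place of its size. Lemma 4.3 resembles the Motzkin–Taussky theorem on Hermitian pencils [16]. Combining Ax's theorem with o-minimality is a standard method in Diophantine geometry, from which we also take the finiteness argument of Remark 4.5; see [17]. Section 3 linearizes around a small oscillation, in the spirit of Coron's return method [5]. Section 5 adapts the von Koch curve.

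### 1.1 Notation used in the main statements

A *chain* is a finite or infinite sequence of matrices $W_k\in\mathrm{GL}(d,\mathbb R)$ with $\|W_k\|_F^2=d$. A matrix is a *power-law matrix* if its singular values are $Ci^{-\alpha}$, $1\le i\le d$, for some $C,\alpha>0$. We write $\kappa=\sigma_1/\sigma_d$ for the condition number, $\lambda(X)$ for the decreasing eigenvalue vector, and $|\cdot|$ for the Euclidean norm.

Following [13], put
$$
\Lambda_k=\frac{\|W_{k+1}W_k\|_2}{\sqrt{\|W_{k+1}\|_2\|W_k\|_2}},\qquad
\eta_k=\Big[\log\frac{\max\{\|W_{k+1}\|_2,\|W_k\|_2\}}{\|W_{k+1}W_k\|_2}\Big]_+,\qquad
b_k=\log\Lambda_k+\eta_k .
$$
The number $\eta_k$ is the *non-backtracking slack*.

Let $G_d(\alpha)$ be the multiple of $\operatorname{diag}(i^{-2\alpha})$ with trace $d$, and let $g_d(\alpha)=\frac12\log\|G_d(\alpha)\|_2$. Then $g_d(0)=0$ and $g_d'>0$ on $[0,\infty)$. For a compact interval $I$ containing the layer exponents, $m_d(I)=\min_I g_d'$.

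| Object | Definition | Meaning for a network |
|---|---|---|
| Range $\ell$ | $J_{n:m}$ is a power-law matrix whenever $1\le n-m\le\ell$ | The spectral law survives merging up to $\ell$ blocks; the exact model of [13] is $\ell=1$ |
| Transport budget $M$ | $\kappa(J_{n:m})\le M$ for all $m<n$ | Every transport has distortion at most $M$ |
| Critical range $\ell_d$ | Least $\ell$ such that, for each $M$, $\mathrm{TV}(\alpha)$ is bounded over all finite chains of range $\ell$ and budget $M$ | The range at which stable transport implies rigidity |

Frobenius normalization gives $|\det W_k|\le1$, so $\sigma_d(J_{n:m})\le1$. A transport budget $M$ therefore implies $\|J_{n:m}\|_2\le M$.

## 2 Geometric setup: transport paths and the power-law direction

### 2.1 The cocycle as a path of positive forms

Let $\mathcal X$ be the space of positive definite $d\times d$ matrices of determinant one, and let $\mathbb R^d_0$ be the space of vectors with sum zero. Define
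$$\mathbf x(P,Q)=\tfrac12\log\lambda(P^{-1}Q)\in\mathbb R_0^d,\qquad \operatorname{dist}(P,Q)=|\mathbf x(P,Q)|.$$
We use the following standard facts [4, Chapter 6].

Both quantities are invariant under the congruences $P\mapsto B^\top PB$ with $|\det B|=1$. The function $\operatorname{dist}$ is a complete Riemannian distance and is analytic off the diagonal. Two distinct points lie on a unique geodesic, which has the form $B^\top e^{2tS}B$ with $S$ symmetric and traceless. Finally,
$$|\mathbf x(P,Q)-\mathbf x(P,Q')|\le\operatorname{dist}(Q,Q'). \tag{2.1}$$
To see (2.1), take $P=\mathrm{Id}$ and combine the Hoffman–Wielandt inequality with the fact that the exponential map does not decrease distances.

Write $\bar A=A/|\det A|^{1/d}$. The *transport path* of a chain is $Q_n=\bar J_{n:0}^\top\bar J_{n:0}$, with $Q_0=\mathrm{Id}$. Congruence invariance gives
$$\mathbf x(Q_m,Q_n)=\log\sigma(\bar J_{n:m}). \tag{2.2}$$
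Conversely, given any sequence $(Q_n)$ in $\mathcal X$, let $W_k$ be the Frobenius normalization of $Q_{k+1}^{1/2}Q_k^{-1/2}$. This chain has $\bar J_{n:m}=Q_n^{1/2}Q_m^{-1/2}$ and satisfies (2.2).

For traceless symmetric $X,Y$, set $\Psi(X,Y)=\frac12\log(e^{-X}e^{2Y}e^{-X})$. This map is analytic, vanishes when $X=Y$, and has linear part $Y-X$ at the origin. Hence, on bounded sets,
$$\mathbf x(e^{2X},e^{2Y})=\lambda(\Psi(X,Y)),\qquad \Psi(X,Y)=Y-X+O\big((\|X\|_F+\|Y\|_F)\|Y-X\|_F\big). \tag{2.3}$$

### 2.2 The power-law direction

Put
$$\gamma=(d!)^{1/d},\qquad h_i=\log(\gamma/i),\qquad H=\operatorname{diag}(h).$$
The vector $h\in\mathbb R_0^d$ is strictly decreasing. A window is a power-law matrix with exponent $\alpha$ exactly when $\mathbf x(Q_m,Q_n)=\alpha h$. For $d\ge3$, the vector $h$ has two further properties.

- It is **irrational**, meaning that it is not a real multiple of an integer vector. Indeed, $(h_1-h_3)/(h_1-h_2)=\log3/\log2$.
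- It is **asymmetric**, meaning that $h\ne h^*:=(-h_d,\dots,-h_1)$. Indeed, the first gaps of $h$ and $h^*$ are $\log2$ and $\log\frac d{d-1}$.

### 2.3 Results used from the literature

**(F1) Rellich's theorem** [12, Chapter II, §6]. The eigenvalues of an analytic family of symmetric matrices on an open interval can be listed as analytic functions on that interval.

**(F2) Ax's theorem** [3, Theorem 3]. Let $y_1,\dots,y_k$ be real-analytic functions on a connected open subset of $\mathbb R^n$. If no nontrivial rational linear combination of them is constant, then $\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb R$.

**(F3) Analytic cell decomposition** [7]; see also [6, Chapters 3 and 4]. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition. "Definable" refers to this structure. It includes all sets described by first-order formulas in polynomials and $\exp$. We use these consequences.

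- The members of a definable family split into a bounded number of cells, which again form a definable family. Each cell is a point or is analytically diffeomorphic to an open cube.
- A definable subset of a cell with empty relative interior has smaller dimension.
- The members of a definable family that have dimension less than $k$ form a definable family.
- A countable definable set is finite.

**(F4) Covering algebraic curves** [18, Chapter 5]. Suppose that the zero set of a real polynomial of degree at most $D$ on $\mathbb R^n$ has dimension at most one. Then its part in the unit ball is covered by at most $C(n,D)/\varepsilon$ balls of radius $\varepsilon$, for every $0<\varepsilon<1$.

## 3 Main result: budgeted chains of range $d/8$ need not be rigid

Along the straight path $t\mapsto tH$, off-diagonal perturbations do not move eigenvalues to first order, so the power-law equations are degenerate. We add a small periodic oscillation that preserves the equations and makes them nondegenerate. The path can then be bent until it is bounded.

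### 3.1 Eigenvalue perturbations supported on trees

For symmetric matrices $Y,Y'$ with zero diagonal, define
$$\mathcal B(Y,Y')=\sum_{i<j}\frac{Y_{ij}Y'_{ij}}{h_i-h_j}(e_i-e_j)\in\mathbb R^d_0 .$$
For $\tau>0$, second-order perturbation of simple eigenvalues gives
$$\lambda(\tau H+\varepsilon Y)=\tau h+\frac{\varepsilon^2}{\tau}\mathcal B(Y,Y)+O(\varepsilon^3). \tag{3.1}$$
The left side is jointly analytic in $(\varepsilon,Y)$ near $\varepsilon=0$.

Call a spanning tree $\mathcal T$ on $\{1,\dots,d\}$ *positive* if
$$h=\sum_{\{i<j\}\in\mathcal T}w_{ij}(e_i-e_j)\quad\text{with all }w_{ij}>0. \tag{3.2}$$
Let $E_{\mathcal T}$ be the space of symmetric matrices supported on its edges. Let $Y_{\mathcal T}\in E_{\mathcal T}$ have entry $\sqrt{w_{ij}(h_i-h_j)}$ on the edge $\{i<j\}$.

**Lemma 3.1 (A positive tree controls the whole spectrum).** *For a positive tree, $\mathcal B(Y_{\mathcal T},Y_{\mathcal T})=h$, and $\mathcal B(Y_{\mathcal T},\cdot):E_{\mathcal T}\to\mathbb R_0^d$ is an isomorphism. If $\mathcal T$ and $\mathcal T'$ share no edge, then $\mathcal B(E_{\mathcal T},E_{\mathcal T'})=0$.*

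*Proof.* The first and last statements follow from the definitions. The second holds because the vectors $e_i-e_j$ over the edges of a spanning tree form a basis of $\mathbb R^d_0$. ∎

**Lemma 3.2 (Packing positive trees).** *For $d\ge16$ there are pairwise edge-disjoint positive trees $\mathcal T_b$, indexed by the integers $0\le b\le d/4$.*

*Proof.* The exponent of $2$ in $d!$ lies strictly between $0$ and $d$, so $\gamma$ is not an integer. With $z=\lfloor\gamma\rfloor$, we have $h_i>0$ for $i\le z$ and $h_i<0$ for $i>z$. Stirling's inequality and the arithmetic–geometric mean inequality give
$$\frac{d+2}3<\frac de+\frac{\log(2\pi d)}{2e}\le\gamma\le\frac{d+1}2 .$$
Hence $z\ge d/3$, $z\ge6$ and $b\le3z/4$.

Put $u=z-b\ge1$ and $v=z+1+b\le d$. Define $\mathcal T_b$ by the following edges and weights.

| Edge | Indices | Weight |
|---|---|---|
| $\{i,u\}$ | $i<u$ | $h_i$ |
| $\{i,v\}$ | $u<i\le z$ | $h_i$ |
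| $\{u,j\}$ | $z<j<v$ | $-h_j$ |
| $\{v,j\}$ | $j>v$ | $-h_j$ |
| $\{u,v\}$ | | $w=\sum_{i\le u}h_i+\sum_{z<j<v}h_j$ |

This is a spanning tree in which every vertex other than $u,v$ is a leaf. Identity (3.2) holds in those coordinates and in coordinate $u$ by construction. It then holds in coordinate $v$ because both sides have sum zero.

All weights other than $w$ are clearly positive, and so is $w$ if $b=0$. Suppose $b\ge1$. Concavity of $-(1-s)\log(1-s)$ on $[0,3/4]$, applied at $s=b/z$, gives
$$\sum_{i\le u}h_i\ge u\log\frac zu\ge\frac{\log4}{3}\,b>0.46\,b .$$
On the other hand,
$$-\sum_{z<j<v}h_j\le\sum_{k=1}^b\frac kz=\frac{b(b+1)}{2z}\le\Big(\frac38+\frac1{12}\Big)b<0.46\,b .$$
Thus $w>0$.

Finally, an edge $\{i<j\}$ of $\mathcal T_b$ determines $b$. We have $b=z-j$ if $j\le z$, and $b=i-z-1$ if $i>z$. In the remaining case, $b=\max\{z-i,\ j-z-1\}$. So the trees are edge-disjoint. ∎

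### 3.2 Construction of the chain

**Theorem 3.3 (Linear lower bound on the range).** *Let $d\ge16$ and $M>1$. There are $a>0$ and an infinite chain $(W_k)_{k\ge0}$ with the following properties.*

- **(E1) Exact power laws.** *The chain has range $\lfloor d/8\rfloor$.*
- **(E2) Budgeted transport.** *$\kappa(J_{n:m})\le M$ for all $m<n$.*
- **(E3) Persistent drift.** *For every $k$, $a\le\alpha_k\le4a$ and $|\alpha_{k+1}-\alpha_k|\ge a/2$.*
- **(E4) Zero slack.** *$\eta_k=0$ for every $k$.*

*In particular, the first $L$ layers have $\mathrm{TV}(\alpha)\ge a(L-1)/2$.*

*Proof.* Let $\ell=\lfloor d/8\rfloor\ge2$ and $p=2\ell+1$. Lemma 3.2 provides trees $\mathcal T_0,\dots,\mathcal T_{p-1}$. Write $E_b$ and $Y_b$ for their spaces and matrices, with indices read modulo $p$.

Set $t_0=0$, and let the gaps $t_{k+1}-t_k$ repeat the length-$p$ pattern
$$1,2,1,2,\dots,1,2,3 .$$
Consecutive gaps are always different. For $1\le s\le\ell$, put $\tau_{m,s}=t_{m+s}-t_m$. This depends on $m$ only modulo $p$.

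The unknown is a family $Z=(Z_{m,s})$ with $m\in\mathbb Z/p$, $1\le s\le\ell$ and $Z_{m,s}\in E_m$. Define
$$\widetilde Y_n(Z)=Y_n+\sum_{s'=1}^{\ell}Z_{n-s',s'},\qquad V_{m,s}(Z)=\widetilde Y_{m+s}(Z)-\widetilde Y_m(Z).$$

We solve three successive systems, each with one $\mathbb R^d_0$-valued equation for every pair $(m,s)$. Call a solution *nondegenerate* if the differential of the system in $Z$ is invertible there. By the implicit function theorem, a nondegenerate solution persists, and stays nondegenerate, under a small change of an analytic parameter.

**Step 1: oscillation.** Put $\beta_{m,s}=\tau_{m,s}+2\varepsilon^2/\tau_{m,s}$ and consider
$$\lambda\big(\tau_{m,s}H+\varepsilon V_{m,s}(Z)\big)-\beta_{m,s}h=0. \tag{3.3}$$
Multiply the left side by $\tau_{m,s}/\varepsilon^2$. By (3.1), the result extends analytically to $\varepsilon=0$, where it equals
$$\mathcal B\big(V_{m,s}(Z),V_{m,s}(Z)\big)-2h .$$
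Since $m+s\not\equiv m\pmod p$, Lemma 3.1 shows that this vanishes at $Z=0$. Its differential there sends $Z$ to
$$2\mathcal B\Big(Y_{m+s}-Y_m,\ \sum_{s'}Z_{m+s-s',s'}-\sum_{s'}Z_{m-s',s'}\Big).$$

Only terms whose first index is congruent to $m$ or $m+s$ contribute. In the first sum this forces $s'=s$. In the second sum it would force $p\mid s'$ or $p\mid s+s'$, which is impossible because $0<s'<s+s'\le2\ell<p$. The differential is therefore
$$Z\longmapsto\big(-2\mathcal B(Y_m,Z_{m,s})\big)_{m,s},$$
and it is invertible by Lemma 3.1. Fix $0<\varepsilon\le1/2$ so small that (3.3) has a nondegenerate solution.

**Step 2: bending.** We first write $H=KS-SK$ with $K$ skew-symmetric and $S$ symmetric and traceless. Since $\operatorname{tr}H=0$, the Schur–Horn theorem gives an orthonormal basis in which $H$ has zero diagonal. In that basis, take $S=\operatorname{diag}(s_i)$ with distinct entries of sum zero. Take $K_{ii}=0$ and $K_{ij}=H_{ij}/(s_j-s_i)$.

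For $\omega>0$, define traceless symmetric matrices
$$X_n=e^{\omega t_nK}\big(\omega^{-1}S+\varepsilon\widetilde Y_n(Z)\big)e^{-\omega t_nK}.$$
With $\tau=\tau_{m,s}$, the difference $X_{m+s}-X_m$ is orthogonally conjugate to
$$\frac{e^{\omega\tau K}Se^{-\omega\tau K}-S}{\omega}+\varepsilon\big(e^{\omega\tau K}\widetilde Y_{m+s}e^{-\omega\tau K}-\widetilde Y_m\big).$$
This expression depends on $m$ only modulo $p$. It extends analytically to $\omega=0$, with value $\tau H+\varepsilon V_{m,s}(Z)$.

At the solution of Step 1 its eigenvalues are simple, so they are analytic nearby. We may therefore fix $\omega>0$ such that the system
$$\lambda(X_{m+s}-X_m)=\beta_{m,s}h \tag{3.4}$$
has a nondegenerate solution.

**Step 3: passage to products.** By (2.3), the traceless matrix $a^{-1}\Psi(aX_m,aX_{m+s})$ extends analytically to $a=0$, with value $X_{m+s}-X_m$. For every small $a>0$ we can thus adjust $Z$ so that the points $Q_n=e^{2aX_n}$ satisfy
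$$\mathbf x(Q_m,Q_{m+s})=a\beta_{m,s}h\qquad(0\le m<p,\ 1\le s\le\ell).$$
We have $X_{n+p}=UX_nU^\top$ for the fixed orthogonal matrix $U=e^{\omega t_pK}$. So these equations hold for all $m\ge0$. The chain associated with $(Q_n)$ in Section 2.1 satisfies (E1).

**Step 4: the remaining properties.** The sequence $\|X_n\|_2$ is periodic. It is bounded by a constant $R$ that is independent of $a$ for small $a$. Therefore
$$\kappa(J_{n:m})=\kappa(e^{aX_n}e^{-aX_m})\le e^{4aR}.$$
This proves (E2) for small $a$.

Since $\varepsilon\le1/2$, the number $\alpha_k/a=\beta_{k,1}$ lies in $[\tau_{k,1},\tau_{k,1}+\frac12]$. Consecutive gaps are distinct elements of $\{1,2,3\}$, which proves (E3).

The exponent of $W_{k+1}W_k$ satisfies
$$a\beta_{k,2}\ge a(\tau_{k,1}+\tau_{k+1,1})\ge\max\{\alpha_k,\alpha_{k+1}\}+a/2 .$$
Also $W_k=c_k\bar W_k$, where $c_k^{-2}=d^{-1}\sum_ie^{2\alpha_kh_i}=1+O(a^2)$. Hence, uniformly in $k$,
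$$\log\|W_{k+1}W_k\|_2-\log\max\{\|W_k\|_2,\|W_{k+1}\|_2\}\ge ah_1/2-O(a^2).$$
This is positive for small $a$, which proves (E4). ∎

**Remark 3.4 (What the example excludes).** The $W_k$ are the Jacobians of the linear residual blocks $x\mapsto x+(W_k-\mathrm{Id})x$. The slack and the chart residuals of [13] vanish, and $I=[a,4a]$ does not depend on depth. So no function of $d$, $I$ and the transport budget bounds $\mathrm{TV}(\alpha)$, even at range $\lfloor d/8\rfloor$. Inequality (1.1) remains valid, with a right side that grows linearly in $L$.

## 4 Rigidity beyond a finite range

Fix a unit vector $\theta\in\mathbb R^d_0$. Call $P,Q\in\mathcal X$ *related* if the eigenvalues of $P^{-1}Q$ are $e^{2\alpha\theta_1},\dots,e^{2\alpha\theta_d}$ for some real $\alpha$. This relation is reflexive and symmetric. It is definable jointly in $(\theta,P,Q)$.

Let $R_\theta(Q)$ be the set of points related to $Q$. A *$\theta$-clique* is a set of pairwise related points.

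For related points, $|\alpha|=\operatorname{dist}(P,Q)$. Consequently,
$$\text{each }e^{2\theta_i\operatorname{dist}(P,Q)}\text{ is a root of }\ \zeta\mapsto\det(\zeta P-Q)\det(\zeta Q-P). \tag{4.1}$$
This polynomial is monic, and its coefficients are polynomials in the entries of $P$ and $Q$.

### 4.1 Analytic families of related points

**Lemma 4.1 (Continuation).** *Let $P(t)$ be an analytic curve in $\mathcal X$, defined on an open interval. If $P(t)\in R_\theta(Q)$ on a nondegenerate subinterval, then this holds for all $t$. Consequently, for every cell $V\subset\mathcal X$, either $V\subset R_\theta(Q)$ or $\dim(V\cap R_\theta(Q))<\dim V$.*

*Proof.* By (F1), the logarithms of the eigenvalues of $Q^{-1/2}P(t)Q^{-1/2}$ can be listed as an analytic vector function. The relation says that this vector lies on one of the finitely many lines spanned by permutations of $\theta$. One such line contains it for uncountably many $t$, and hence for all $t$.

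If $V\cap R_\theta(Q)$ has full dimension, it has an interior point in $V$. Identify $V$ with an open cube and apply the first statement to the line segments through that point. ∎

**Lemma 4.2 (Analytic cliques are straight).** *Let $\theta$ be irrational. Let $P(t)$ be an injective analytic curve on an open interval whose image is a $\theta$-clique. Then the image of every compact subinterval is a geodesic segment.*

*Proof.* The function $\phi(s,t)=\operatorname{dist}(P(s),P(t))$ is analytic for $s<t$. Suppose that $\partial_s\partial_t\phi\not\equiv0$.

On the connected domain $t_1<\dots<t_n$, consider the $\binom n2$ functions $\phi_{uv}=\phi(t_u,t_v)$ with $u<v$. The operator $\partial_{t_u}\partial_{t_v}$ annihilates all of them except $\phi_{uv}$. They are therefore linearly independent over $\mathbb R$ modulo constants.

Choose coordinates $\theta_i,\theta_j$ that are linearly independent over $\mathbb Q$. The $2\binom n2$ functions
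$$2\theta_i\phi_{uv},\qquad 2\theta_j\phi_{uv}$$
are then linearly independent over $\mathbb Q$ modulo constants. By (4.1), they and their exponentials are algebraic over the field generated over $\mathbb R$ by the $\phi_{uv}$ and the entries of $P(t_1),\dots,P(t_n)$. Thus (F2) gives
$$2\binom n2+1\le\binom n2+nd^2 ,$$
which is false for large $n$.

Hence $\partial_s\partial_t\phi\equiv0$. For $r<s<t$, the difference $\phi(r,t)-\phi(s,t)$ is then independent of $t$. Letting $t\downarrow s$ shows that it equals $\phi(r,s)$. Equality in the triangle inequality places $P(s)$ on the segment from $P(r)$ to $P(t)$, and by continuity the curve fills that segment. ∎

**Lemma 4.3 (No point off a geodesic is related to all of a segment).** *Let $\theta$ be irrational, and let $\Gamma$ be the geodesic through two distinct related points. If $Q$ is related to every point of a nondegenerate segment of $\Gamma$, then $Q\in\Gamma$.*

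*Proof.* After a congruence, $\Gamma(t)=\operatorname{diag}(e^{2\theta_it})$. By Lemma 4.1, $Q$ is related to $\Gamma(t)$ for all real $t$.

Suppose $Q\notin\Gamma$. Then $\phi(t)=\operatorname{dist}(Q,\Gamma(t))$ is analytic, positive and unbounded on $\mathbb R$. In particular, it is not affine.

Relabel so that $\theta_1,\dots,\theta_q$ is a basis of the rational span of the coordinates of $\theta$. Irrationality means $q\ge2$. The $2q$ functions
$$2\theta_jt,\qquad2\theta_j\phi(t)\qquad(1\le j\le q)$$
are linearly independent over $\mathbb Q$ modulo constants.

The entries of $\Gamma(t)$ are algebraic over $\mathbb R(e^{2\theta_1t},\dots,e^{2\theta_qt})$. By (4.1), so are the functions $e^{2\theta_j\phi(t)}$. Adjoining $t$ and $\phi$ and applying (F2), we obtain $2q+1\le q+2$. This contradicts $q\ge2$. ∎

### 4.2 Collinearity and alignment

**Theorem 4.4 (Large cliques are collinear).** *For every $d\ge3$ there is an integer $N_d\ge2$ with the following property. For every irrational $\theta$, every $\theta$-clique with more than $N_d$ points lies on a geodesic.*

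*Proof.* Call $(\theta,\Sigma)$ *admissible* if $\theta$ is irrational and $\Sigma$ is a $\theta$-clique that lies on no geodesic. We prove the following statement and apply it to the family $\{\mathcal X\}$.

> For every definable family $\mathcal V$ of subsets of $\mathcal X$, there is $N$ such that $\#(\Sigma\cap V)\le N$ for all $V\in\mathcal V$ and all admissible $(\theta,\Sigma)$.

We use induction on the largest dimension $k$ of a member of $\mathcal V$. By (F3), we may assume that the members are cells. The case $k=0$ is then immediate. For $k\ge1$, cells of smaller dimension are covered by the induction hypothesis.

Let $V$ be a cell of dimension $k$, and let $(\theta,\Sigma)$ be admissible. We claim that some $Q\in\mathcal X$ satisfies
$$\Sigma\subset R_\theta(Q),\qquad V\not\subset R_\theta(Q). \tag{4.2}$$
Suppose not. Then every point related to all of $\Sigma$ is related to all of $V$. This applies to each point of $\Sigma$, so every point of $V$ is related to all of $\Sigma$. It therefore applies to each point of $V$, so $V$ is a clique.

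By Lemma 4.2, $V$ contains a nondegenerate geodesic segment. By Lemma 4.3, all of $\Sigma$ lies on the geodesic extending it. This contradicts admissibility and proves the claim.

By (4.2) and Lemma 4.1, $\Sigma\cap V$ is contained in a member of the family
$$\{V\cap R_\theta(Q):\ V\in\mathcal V,\ |\theta|=1,\ Q\in\mathcal X,\ \dim(V\cap R_\theta(Q))<k\}.$$
This family is definable and does not depend on $\Sigma$. The induction hypothesis applies to it and completes the proof. ∎

**Remark 4.5 (Exceptional directions).** The unit vectors $\theta$ that admit a noncollinear clique of $N_d+1$ points form a definable set. By the theorem this set is countable, so it is finite. The conclusion therefore holds for all but finitely many directions in each width.

Exceptions do exist. In a suitable basis, every matrix in the image of the irreducible representation $\mathrm{SL}(2,\mathbb R)\to\mathrm{SL}(d,\mathbb R)$ has singular values in geometric progression. So geometric spectra force no alignment at any range. For $d=2$, geometric spectra and power laws coincide.

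**Theorem 4.6 (Alignment and the end-to-end bound).** *Let $d\ge3$, and let a chain of depth $L\ge N_d$ have range $N_d$. Then the following hold.*

- **(A1) Exact alignment.** *There are orthogonal matrices $O_0,\dots,O_L$ with $W_k=O_{k+1}G_d(\alpha_k)^{1/2}O_k^\top$.*
- **(A2) Interface margins.** *Every slack $\eta_k$ is zero, and $\sum_kb_k\le\log\|J_{L:0}\|_2$.*
- **(A3) Total variation.** *If all exponents lie in $I$, then*
$$\mathrm{TV}(\alpha)\le\frac{2\log\|J_{L:0}\|_2}{m_d(I)} .$$

*Proof.* Take $\theta=h/|h|$. Any $N_d+1$ consecutive points of the transport path are distinct and form a clique, so they lie on a geodesic. Successive such sets share at least two points. Hence the whole path lies on one geodesic.

Since $Q_0=\mathrm{Id}$ and $\mathbf x(Q_0,Q_1)=\alpha_0h$, we can write $Q_n=O_0e^{2s_nH}O_0^\top$ with $O_0$ orthogonal and $s_0=0$. Thus $\bar J_{n:0}=O_ne^{s_nH}O_0^\top$ with $O_n$ orthogonal, and
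$$\bar W_k=O_{k+1}e^{(s_{k+1}-s_k)H}O_k^\top .$$
So $(s_{k+1}-s_k)h$ is a permutation of $\alpha_kh$. Comparing norms gives $s_{k+1}-s_k=\pm\alpha_k$, and asymmetry of $h$ excludes the minus sign. Frobenius normalization now gives (A1).

By (A1), operator norms multiply along the chain, and $\log\|W_k\|_2=g_d(\alpha_k)\ge0$. Therefore
$$\eta_k=0,\qquad 2b_k=g_d(\alpha_k)+g_d(\alpha_{k+1}),\qquad\sum_{k=0}^{L-1}g_d(\alpha_k)=\log\|J_{L:0}\|_2 .$$
This proves (A2). Summing $m_d(I)|\alpha_{k+1}-\alpha_k|\le|g_d(\alpha_{k+1})-g_d(\alpha_k)|\le2b_k$ proves (A3). ∎

The constant $2$ in (A3) is optimal. In a diagonal chain, give one interior layer the exponent $\alpha$, let the other exponents tend to zero, and then let $\alpha\to0$.

**Corollary 4.7 (The critical range).** *For $d\ge16$,*
$$d/8<\ell_d\le N_d<\infty .$$

*Proof.* The lower bound follows from Theorem 3.3. For the upper bound, a budget $M$ gives $\alpha_k\le\log M/\log d$. This bounds $\mathrm{TV}(\alpha)$ when $L<N_d$. When $L\ge N_d$, apply (A3) with $I=[0,\log M/\log d]$. ∎

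## 5 Approximate power laws and polynomial loss

A chain has *relative error* at most $\delta$ if for every $m<n$ there is $\beta>0$ with
$$|\mathbf x(Q_m,Q_n)-\beta h|\le\delta\beta|h| .$$
This condition is imposed on windows of every length.

Fix $d\ge3$ and $M>1$. Let $T(L,\delta)$ be the supremum of $\mathrm{TV}(\alpha)$ over chains of depth $L$ with exact power-law layers, transport budget $M$ and relative error at most $\delta$. Put
$$\chi(\delta)=\limsup_{L\to\infty}\frac{\log T(L,\delta)}{\log L}.$$
By Section 4, $T(L,0)$ is bounded in $L$.

**Theorem 5.1 (Growth under relative error).**

- **(R1) Every error causes polynomial growth.** *There is $c_d>0$ such that $\chi(\delta)\ge c_d\delta^2$ for all sufficiently small $\delta>0$.*
- **(R2) The growth exponent vanishes with the error.** *$\chi(\delta)\to0$ as $\delta\to0$.*

*Proof of (R1).* Implied constants in this part depend only on $d$.

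**Step 1: a generator.** The path $1,2,\dots,d$ is a positive tree, with weights $h_1+\dots+h_i$. By (3.1), Lemma 3.1 and the implicit function theorem, for small $\varepsilon>0$ there is $Y=O(1)$, supported on this path, with
$$\lambda(H+\varepsilon Y)=(1+\varepsilon^2)h .$$
Conjugation by $\operatorname{diag}((-1)^i)$ fixes $H$ and sends $Y$ to $-Y$. So there are orthogonal matrices $U_2,U_3$ with
$$U_2HU_2^\top=\frac{H+\varepsilon Y}{1+\varepsilon^2},\qquad U_3HU_3^\top=\frac{H-\varepsilon Y}{1+\varepsilon^2}.$$
Put $U_1=U_4=\mathrm{Id}$. Then $\sum_iU_iHU_i^\top=rH$, where $r=2+2/(1+\varepsilon^2)\in(3,4)$.

**Step 2: the chain.** Let $a>0$ be small and put $a_j=ar^{-j}$. For a word $w\in\{1,2,3,4\}^j$, define
$$U_w=U_{w_1}\cdots U_{w_j},\qquad H_w=U_wHU_w^\top,\qquad A_w=a_jH_w .$$
Then $A_w=\sum_iA_{wi}$ and $H_{wi}=H_w+O(\varepsilon)$.

Lexicographically consecutive words of equal length have the forms $w\,i\,4\cdots4$ and $w\,(i+1)\,1\cdots1$. Their matrices are $H_{wi}$ and $H_{w(i+1)}$, which differ by $O(\varepsilon)$.

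Fix $q$ and list the words $w$ of length $q$ in order. For each, take the two layers $e^{A_w/3}$ and $e^{2A_w/3}$, with Frobenius normalization. The depth is $L=2\cdot4^q$. The layers are exact power laws whose exponents alternate between $a_q/3$ and $2a_q/3$. Hence
$$\mathrm{TV}(\alpha)\ge\frac a3\Big(\frac4r\Big)^q. \tag{5.1}$$

**Step 3: blocks.** The layers descending from a word $w$ of length $j\le q$ form a *block* of level $j$, direction $H_w$ and size $a_j$. Let $\Pi_w$ be its product before Frobenius normalization. Put $\nu=\|H\|_2+1$ and assume $3\nu^2a\le1$. We claim that
$$\|\Pi_w-\mathrm{Id}-A_w\|_2\le3\nu^2a_j^2. \tag{5.2}$$
For $j=q$ this follows from the exponential series. If it holds at level $j+1$, then $\|\Pi_{wi}-\mathrm{Id}\|_2\le\nu a_{j+1}\le1$. Expanding the product of the four factors bounds the left side of (5.2) by $(12+11)\nu^2a_{j+1}^2$. This is at most $3\nu^2a_j^2$ because $r>3$.

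Regard single layers as blocks of level $q+1$, with the direction of their parent. Their sizes $a_q/3$ and $2a_q/3$ lie in $[a_{q+1},3a_{q+1}]$, and they satisfy the analogue of (5.2).

**Step 4: windows.** Split a window into maximal blocks. At most six have any given level, because at most two blocks of the preceding level are cut by the ends of the window.

Let $j$ be the smallest level that occurs, and let $H'$ be the direction of a maximal block of that level. The window meets at most eight consecutive blocks of level $j$. By Step 2, each maximal block of level $j+i$ therefore has direction $H'+O((1+i)\varepsilon)$.

The total size $\beta$ of the maximal blocks satisfies $a_j\le\beta=O(a_j)$. Multiplying the block expansions and summing over $i$ gives
$$\bar J_{n:m}=\mathrm{Id}+\beta H'+O\big((\varepsilon+a)\beta\big).$$
Consequently $\log\sigma(\bar J_{n:m})=\beta h+O((\varepsilon+a)\beta)$ and $\kappa(J_{n:m})=1+O(a)$.

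Take $\varepsilon=c\delta$ with $c=c(d)$ small. Then take $a\le\varepsilon$ small enough for the budget $M$, independently of $q$. The chain has relative error at most $\delta$, and (5.1) gives $\chi(\delta)\ge1-\log_4r\ge c_d\delta^2$. ∎

*Proof of (R2).*

**Step 1: the path cannot return.** For $n>k+1$, the vectors $\mathbf x(Q_{k+1},Q_k)$ and $\mathbf x(Q_{k+1},Q_n)$ make angles $O(\delta)$ with $h^*$ and $h$, respectively. Since $h\ne h^*$ and $|h|=|h^*|$, the angle between these two vectors is bounded below for small $\delta$. By (2.1), there is $C_0=C_0(d)\ge1$ such that
$$\operatorname{dist}(Q_k,Q_{k+1})\le C_0\operatorname{dist}(Q_k,Q_n)\qquad(n>k). \tag{5.3}$$

**Step 2: infinitesimal cliques are at most one-dimensional.** Asymmetry gives an odd integer $q$ with $c:=\sum_ih_i^q/|h|^q\ne0$. On traceless symmetric matrices, define the even homogeneous polynomial
$$f(X)=(\operatorname{tr}X^q)^2-c^2(\operatorname{tr}X^2)^q .$$
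It vanishes whenever the spectrum of $X$ is a multiple of $h$.

Let $\Sigma$ be a set with $f(X-Y)=0$ for all $X,Y\in\Sigma$. Extend it to a maximal set $V$ with this property. Then
$$V=\{X:f(X-Y)=0\text{ for all }Y\in V\}.$$
Summing the squares of a basis for the span of these equations shows that $V$ is the zero set of one polynomial of degree at most $4q$.

If $\dim V\ge2$, then $V$ contains a smooth surface, and by homogeneity $f$ vanishes on its tangent planes. But the odd function $\operatorname{tr}X^q$ vanishes at some unit vector of any plane, and there $f=-c^2$. Hence $\dim V\le1$. By (F4), the part of $\Sigma$ in the unit ball is covered by at most $C_1/\varepsilon$ balls of radius $\varepsilon$, where $C_1=C_1(d)$.

**Step 3: covering at one scale.** We claim that for each $0<\varepsilon<1/4$ there are $\delta,\rho_0>0$ with the following property. In a chain of relative error at most $\delta$, any set of path points of diameter at most $\rho\le\rho_0$ is a union of at most $C_1/\varepsilon$ sets of diameter at most $4\varepsilon\rho$.

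Otherwise take counterexamples with $\delta,\rho\to0$. In each, move one point to $\mathrm{Id}$ by a congruence and write the points as $e^{2\rho X}$ with $\|X\|_F\le1$. By (2.3),
$$\rho^{-1}\mathbf x(e^{2\rho X},e^{2\rho Y})=\lambda(Y-X)+O(\rho).$$
Along a subsequence, the sets of matrices $X$ converge in Hausdorff distance. Their limit satisfies the hypothesis of Step 2. Enlarging its covering balls to radius $3\varepsilon/2$ gives the required covering for all late terms, a contradiction.

**Step 4: counting long steps.** Given $\xi>0$, choose $\varepsilon<1/4$ with $C_1/\varepsilon\le(4\varepsilon)^{-1-\xi}$. Choose $\delta$ and $\rho_0$ small enough for Steps 1 and 3.

The budget confines the path to the compact ball of radius $\sqrt d\log M$ about $\mathrm{Id}$. Cover that ball by finitely many sets of diameter at most $\rho_0$, and iterate Step 3. For $0<u\le\sqrt d\log M$, this covers the path by at most $C_2u^{-1-\xi}$ sets of diameter less than $u/C_0$, where $C_2=C_2(d,M,\xi)$.

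By (5.3), each of these sets contains $Q_k$ for at most one index $k$ with $\operatorname{dist}(Q_k,Q_{k+1})\ge u$. So the $j$-th largest step has length at most $(C_2/j)^{1/(1+\xi)}$. The step lengths are $\alpha_k|h|$, and therefore
$$\mathrm{TV}(\alpha)\le2\sum_k\alpha_k=O\big(L^{\xi/(1+\xi)}\big).$$
Thus $\chi(\delta)\le\xi$ for all sufficiently small $\delta$. ∎

## 6 Conclusion

The interface budget of [13] cannot be replaced by a transport budget, even when the slack vanishes and every product of up to $d/8$ consecutive layers is an exact power law. Beyond a finite range the replacement becomes valid, and the end-to-end norm controls the total variation with the optimal constant. With approximate power laws on all windows, the depth-independent bound fails, but only by a small power of the depth.

The order of the critical range remains undetermined. Each new path point has $d(d+1)/2-1$ parameters and must satisfy $\ell(d-2)$ equations. This count suggests that $\ell_d$ is close to $d/2$, but it is only a heuristic, and our upper bound is not explicit.

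### 6.1 Relation to balanced deep linear networks

In our ordering of factors, the balancedness condition of [2] is $W_{k+1}^\top W_{k+1}=W_kW_k^\top$. Liu et al. observe that balancedness forces equal exponents. Theorem 4.6 gives a converse from singular values alone. Under its hypotheses,
$$W_kW_k^\top=O_{k+1}G_d(\alpha_k)O_{k+1}^\top,\qquad W_{k+1}^\top W_{k+1}=O_{k+1}G_d(\alpha_{k+1})O_{k+1}^\top .$$
These two Gram matrices commute, and the interface is balanced exactly when $\alpha_k=\alpha_{k+1}$.
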